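# A DISTRIBUTION-FREE ESTIMATOR FOR THE IDENTIFICATION OF FINITE TRANSLATION MIXTURES

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Yakowitz and Spragins [19] proved that finite mixtures of the translates of any cdf $F$ are identifiable. Yakowitz [18] deduced that the mixing distribution can be estimated consistently even when the number $k$ of components is unknown. Neither result asks anything of $F$, and neither gives a rate of convergence. The optimal rate $n^{-1/(4k-2)}$ was found by Heinrich and Kahn [7] for smooth, strongly identifiable families on a compact parameter interval, with a constant depending on the family.

We show (Section 2) that on the real line this rate holds for *every* translation family, with an *absolute* constant. The error is the average uniform distance between estimated and true component cdf's, under the best matching. The cdf $F$ need have no density and no moments, and the locations and weights are unrestricted. The estimator does not use $k$. It does not use $F$ either, if an additional sample of size $2n$ from $F$ is available.

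In Section 3 we exhibit one $F$ for which no estimator does better, apart from an absolute factor, for any $n$ or $k$. This determines the distribution-free minimax risk up to absolute constants. We also show that the literal analogue is false in the plane, and that a version with a modified loss holds in every dimension. Section 4 gives asymptotically optimal empirical Bayes rules for every translation family on the line, when the prior is finite and the loss is bounded and equicontinuous.

**1. Introduction.** We identify a cdf with its measure. For a finite signed measure $\sigma$ on the line, $\hat\sigma(t)=\int e^{itx}d\sigma(x)$, $\|\sigma\|=\sup_x|\sigma(-\infty,x]|$, and $\|\sigma\|_1$ is the total variation norm. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

Let $F$ be any one-dimensional cdf, and let $\mathcal G_k$ be the set of distributions with at most $k$ mass points. A mixing distribution $G\in\mathcal G_k$, with masses $p_j$ at points $\theta_j$, generates the finite mixture

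$$(F*G)(x)=\sum p_jF(x-\theta_j).$$

The identification problem is to recover $G$ from independent observations $X_1,\dots,X_n$ on $F*G$.

A statement valid for all $F$ needs a loss which does not depend on the unit of measurement. We measure the distance between two components by the uniform distance between their cdf's. Thus we put

$$\rho_F(h)=\sup_x|F(x)-F(x-h)|,\qquad W_F(G,G')=\inf E\,\rho_F(\theta-\theta'), \tag{1}$$

where the infimum is over all joint laws of $(\theta,\theta')$ with marginals $G$ and $G'$.

The function $\rho_F$ is even and subadditive, and $\rho_F(0)=0$. On $(0,\infty)$ it is positive, nondecreasing and left continuous, and it tends to 1 at infinity. Hence $\rho_F(\theta-\theta')$ is a metric, $W_F\le1$, and $W_F$ satisfies the triangle inequality. Also, for any cdf $R$,

$$\rho_F(yh)\le(1+|y|)\rho_F(h),\qquad |\rho_F(h)-\rho_R(h)|\le2\|F-R\|. \tag{2}$$

If some open interval of length $s$ has $F$-probability at least $\frac12$, then (2) gives $\rho_F(h)\ge\frac14\min(1,|h|/s)$. So $W_F$ controls the usual Wasserstein distance on bounded parameter sets. The two are equivalent there when $F$ has a bounded density. Otherwise $W_F$ can be much stronger.

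Our purpose is to prove that, for all $n\ge1$ and $k\ge1$,

$$c\,n^{-1/(4k-2)}\ \le\ \sup_F\ \inf_{G_n}\ \sup_{G\in\mathcal G_k}E\,W_F(G_n,G)\ \le\ C\,n^{-1/(4k-2)}, \tag{3}$$

where $G_n$ ranges over all estimators. In particular, $(C/\epsilon)^{4k-2}$ observations suffice for accuracy $\epsilon$ whatever $F$ may be. Estimation which is consistent uniformly in $F$ and $G$ is possible exactly when $k=o(\log n)$.

Minimax rates for finite mixtures were studied by Chen [3], and the correct exponent is due to Heinrich and Kahn [7]. Wu and Yang [17] obtained explicit dependence on $k$ for the normal family, and Doss, Wu, Yang and Zhou [4] treated that family in high dimension. Wei, Mukherjee and Nguyen [15] relaxed the smoothness conditions by working with test functions. Recent refinements of the local rates are in [9]. These results concern particular families or have constants depending on the family.

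For one fixed $F$, bounded locations and the usual Wasserstein loss, it is enough to use frequencies near the origin, where $\hat F$ does not vanish. That is not enough for (3). If a tenth of the mass of $F$ lies in a unit interval and the rest is spread very widely, those frequencies resolve only very large shifts, while a shift of one unit already costs a tenth. An arbitrary $F$ can behave in this way at infinitely many scales, and the frequencies which carry the information can form an irregular set. We use the concentration of $F$ to bound the size of that set from below, and then show that its size is all that matters.

The tools for these two steps are the inequalities of Esseen [6] and of Turán and Nazarov [12]. The latter has been applied to the recovery of shifts of known signals by Batenkov, Sarig and Yomdin [1]. Bounding a transport distance by a sum over scales goes back to Dudley [5]. Our estimator is a minimum distance estimator in the sense of Wolfowitz [16], and it selects the least order which fits the data, as in Henna [8]. The use of a separate sample from $F$ is familiar in deconvolution [13].

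**2. Construction of an estimator for an arbitrary translation family.** We first construct a distance between mixtures. It depends on a reference cdf $R$, which will be either $F$ or an estimate of $F$.

For $h>0$ let $\langle g\rangle_h$ be the mean of $g$ over $[-1/h,1/h]$. For any finite signed measure $\tau$, the mean $\langle|\hat\tau|\rangle_h$ is continuous in $h$ and has a limit as $h\downarrow0$. Indeed, the continuous part of $\tau$ contributes nothing in the limit, by Wiener's theorem, and the modulus of the transform of the discrete part is almost periodic. We denote the limit by $\langle|\hat\tau|\rangle_0$. Define

$$a(h)=\langle|\hat R|\rangle_h,\qquad [\sigma]_h=\langle|\hat\sigma\hat R|\rangle_h\,/\,a(h), \tag{4}$$

the latter whenever $a(h)>0$. Thus $[\sigma]_h$ is an average of $|\hat\sigma|$ with weight proportional to $|\hat R|$.

**LEMMA 1.** *Let $h>0$. Then $\rho_R(h)\le3a(h)$. If $\sigma$ is a difference of two cdf's, then $\langle|\hat\sigma|^2\rangle_h\le12\|\sigma\|$.*

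PROOF. Put $\kappa(u)=(\sin u/u)^2$, so that

$$\int(1-|t|/T)_+\,e^{itu}\,dt=T\kappa(Tu/2).$$

Taking $T=1/h$ gives, for every $x$,

$$2a(h)\ge\int\kappa\Big(\frac{y-x}{2h}\Big)dR(y)\ge\tfrac23R[x-\tfrac h2,x+\tfrac h2].$$

This proves the first assertion, which is Esseen's inequality. Taking $T=2/h$ gives

$$\langle|\hat\sigma|^2\rangle_h\le2\iint\kappa\Big(\frac{x-y}h\Big)d\sigma(x)\,d\sigma(y).$$

The variation of $\kappa$ is at most $2+4\sum_{j\ge1}(j\pi)^{-2}<3$. Integration by parts bounds the inner integral by $3\|\sigma\|$ in modulus, and $\|\sigma\|_1\le2$. ∎

For $i=1,2,\dots$ let $h_i=\sup\{h\ge0:\rho_R(h)\le2^{-i}\}$. These numbers are finite, and they may be zero if $R$ has atoms. Left continuity of $\rho_R$, Lemma 1 and continuity of $a$ give

$$\rho_R(h_i)\le2^{-i},\qquad a(h)\ge2^{-i}/3\quad(h\ge h_i). \tag{5}$$

For each integer $I\ge0$ define the seminorm

$$D_I(\sigma)=\sum_{i=1}^I2^{-(I-i)/2}\,[\sigma]_{h_i}. \tag{6}$$

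We shall use the following theorem of Nazarov [12]. *There is an absolute constant $A\ge1$ such that, if $p(t)=\sum_{j=0}^rc_je^{i\theta_jt}$ with real $\theta_j$, and $S$ is a subset of positive Lebesgue measure of a bounded interval $J$, then*

$$\sup_J|p|\le(A|J|/|S|)^r\sup_S|p|. \tag{7}$$

No bound on the $\theta_j$ and no separation between them is required.

Write $M_h(\nu)=\max_{|t|\le1/h}|\hat\nu(t)|$.

**LEMMA 2.** *Let $\nu$ be a signed measure carried by at most $r+1$ points, where $r\ge2$. If $h>0$ and $\langle|\hat F-\hat R|\rangle_h\le a(h)/2$, then*

$$M_h(\nu)\le8\,\big(4A/a(h)\big)^r\,[F*\nu]_h .$$

PROOF. We may assume $M=M_h(\nu)>0$. Put

$$b=a(h)/4,\qquad g=\min(|\hat F|,|\hat R|),\qquad U=A(|\hat\nu|/M)^{1/r}.$$

By (7), for every $s>0$ the set $\{U<s\}$ occupies a proportion at most $s$ of $[-1/h,1/h]$. Let $S=\{U\ge b\}$. Since $g\le1$ and $\langle g\rangle_h\ge2b$, we have $\langle g1_S\rangle_h\ge b$. Moreover,

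$$\langle U^{-r}1_S\rangle_h=\int_b^\infty rs^{-r-1}\langle1_{\{b\le U<s\}}\rangle_h\,ds\le r\int_b^\infty s^{-r}ds\le2b^{1-r}.$$

Now $g^2\le|\hat F\hat R|$, so the Schwarz inequality gives

$$b^2\le\langle g^2|\hat\nu|\rangle_h\,\langle1_S/|\hat\nu|\rangle_h\le4b\,[F*\nu]_h\cdot2A^rb^{1-r}/M .$$

This is the assertion. ∎

Let $K$ be the distribution with density proportional to $(\sin(x/4)/x)^4$. Its transform vanishes outside $[-1,1]$, it has a finite first moment, and $K\{|x|>y\}\le Cy^{-3}$. Let $K_h$ be its image under $x\mapsto hx$, so that $K_0$ is the unit mass at 0.

**LEMMA 3.** *If $\nu$ is carried by at most $r+1$ points, $\|\nu\|_1\le2$ and $h>0$, then*

$$\|\nu*K_h\|_1\le C\{(r+1)^{1/2}M_h(\nu)\}^{3/4}.$$

PROOF. By scaling take $h=1$. Let $z$ be the quantity in braces; we may assume $0<z<1$. By Plancherel's theorem the density of $\nu*K$ has $L^2$ norm at most $M_1(\nu)$. The points within distance $y$ of the support of $\nu$ form a set of measure at most $2y(r+1)$. This set therefore contributes at most $(2y)^{1/2}z$ to $\|\nu*K\|_1$. Its complement contributes at most $Cy^{-3}$. Take $y=z^{-1/2}$. ∎

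The next theorem replaces the compactness argument of [18] by an inequality common to all translation families.

**THEOREM 1.** *Let $F$ and $R$ be any cdf's on the line, $G\in\mathcal G_k$ and $G'\in\mathcal G_{k'}$. Let $r\ge\max(2,k+k'-1)$ and $I\ge0$ be integers, and put*

$$\lambda=\max\{1,\ 2^{rI}D_I(F*G-F*G')\}.$$

*Then*

$$W_F(G,G')\le C\big(2^{-I}\lambda^{2/r}+\|F-R\|^{1/2}\big). \tag{8}$$

PROOF. The case $I=0$ is trivial, so let $I\ge1$. Put $\nu=G-G'$, $\eta=\|F-R\|$ and $V_i=\|\nu*K_{h_i}\|_1\le2$. By (2), $W_F\le W_R+2\eta$, so it suffices to bound $W_R$. We show first that

$$W_R(G,G')\le C\Big(2^{-I}+\sum_{i=1}^I2^{-i}V_i\Big). \tag{9}$$

By duality in the finite transportation problem, $W_R(G,G')=\int g\,d\nu$ for a function $g$ on the mass points of $G$ and $G'$ such that $|g(x)-g(y)|\le\rho_R(x-y)$. The formula $g(x)=\min_\theta\{g(\theta)+\rho_R(x-\theta)\}$, with $\theta$ running over those points, extends $g$ to a Borel function on the line with the same property. Its oscillation is at most 1. For every finite signed measure $\tau$, (2) and (5) give

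$$\Big|\int g\,d(\tau-\tau*K_{h_i})\Big|\le\|\tau\|_1\int\rho_R(h_iy)\,dK(y)\le C2^{-i}\|\tau\|_1. \tag{10}$$

Put $\nu_{I+1}=\nu$ and $\nu_i=\nu_{i+1}*K_{h_i}$ for $i=I,\dots,1$. Then $\|\nu_i\|_1\le V_i$ for $i\le I$. Since $\nu_1$ has total mass zero, $|\int g\,d\nu_1|\le V_1$. Applying (10) with $\tau=\nu_{i+1}$ and summing over $i$ proves (9).

The indices with $2^{-i}<21\eta^{1/2}$ contribute at most $C\eta^{1/2}$ to (9). Let $i\le I$ be any other index. For $h>h_i$, Lemma 1 and (5) give

$$\langle|\hat F-\hat R|\rangle_h\le(12\eta)^{1/2}\le2^{-i}/6\le a(h)/2.$$

Apply Lemmas 2 and 3 and let $h\downarrow h_i$. Total variation is lower semicontinuous under weak convergence, so

$$V_i\le C\big\{8(r+1)^{1/2}(12A\,2^i)^r\,[F*\nu]_{h_i}\big\}^{3/4}. \tag{11}$$

Put $j=I-i$. By (6), $[F*\nu]_{h_i}\le2^{j/2}\lambda2^{-rI}$. Since $r-\frac12\ge\frac34r$, the quantity in braces in (11) is at most

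$$C_0^r\,\lambda\,2^{-j(r-1/2)}\le(\Lambda2^{-j})^{3r/4},\qquad\text{where }\ \Lambda=C_0^{4/3}\lambda^{4/(3r)}$$

and $C_0\ge1$ is absolute. As $V_i\le2$ and $9r/16\ge9/8$, it follows that

$$V_i\le C\min\{1,(\Lambda2^{-j})^{9/8}\}.$$

The contribution of these indices to (9) is therefore at most

$$C2^{-I}\sum_{j\ge0}2^j\min\{1,(\Lambda2^{-j})^{9/8}\}\le C2^{-I}\Lambda\le C2^{-I}\lambda^{2/r}.$$

This proves (8). ∎

One consequence is a quantitative form of the identifiability theorem of [19] which involves only the uniform distance.

**COROLLARY.** *For every cdf $F$ on the line and all $G,G'\in\mathcal G_k$,*

$$W_F(G,G')\le C\,\|F*G-F*G'\|^{1/(4k-1)}.$$

PROOF. Put $\sigma=F*G-F*G'$ and $\delta=\|\sigma\|$. If $k=1$, the left side equals $\delta$. Otherwise take $R=F$ and $r=2k-1$. The Schwarz inequality, Lemma 1 and (5) give

$$[\sigma]_{h_i}\le(12\delta/a(h_i))^{1/2}\le6(2^i\delta)^{1/2},$$

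whence $D_I(\sigma)\le12(2^I\delta)^{1/2}$. Use Theorem 1 with the largest $I$ such that $2^{(2r+1)I}\delta\le1$; then $\lambda\le12$. If $\delta=0$, let $I\to\infty$. ∎

We do not know the best exponent in the corollary. To reach the optimal statistical rate we use the weighted distances themselves. For sample size $n$, put $I_r=\lfloor(2r)^{-1}\log_2n\rfloor$ and

$$N(\sigma)=\|\sigma\|+\sum_{r\ge2}2^{-r}D_{I_r}(\sigma). \tag{12}$$

The sum has finitely many nonzero terms, and the coefficients of the $[\sigma]_{h_i}$ in it total less than 2. Clearly $N$ is a norm, and $N(\sigma*G)\le N(\sigma)$ for every distribution $G$.

We have $2^{rI_r}\le n^{1/2}$, $2^{-I_r}\le2n^{-1/(2r)}$ and $D_{I_r}\le2^rN$. Under the hypotheses of Theorem 1, therefore,

$$W_F(G,G')\le Cn^{-1/(2r)}\big\{1+n^{1/2}N(F*G-F*G')\big\}^{2/r}+C\|F-R\|^{1/2}. \tag{13}$$

It remains to see that empiric distribution functions converge in the norm $N$ at a distribution-free rate.

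**LEMMA 4.** *Fix $R$. Let $H_n$ be the empiric df of $n$ independent observations on any cdf $H$, and put $\tau_n=n^{-1/2}\{4+3(\log n)^{1/2}\}$. Then*

$$E\,N(H_n-H)\le4n^{-1/2},\qquad P[N(H_n-H)>\tau_n]\le n^{-1/2}.$$

PROOF. For each $t$, $E|\hat H_n(t)-\hat H(t)|\le n^{-1/2}$. Hence $E[H_n-H]_{h_i}\le n^{-1/2}$, by Fubini's theorem and, when $h_i=0$, Fatou's lemma. The inequality $P[n^{1/2}\|H_n-H\|>x]\le2e^{-2x^2}$ of [10] gives $E\|H_n-H\|\le2n^{-1/2}$. This proves the first assertion.

Changing one observation changes $N(H_n-H)$ by at most $5/n$. By the bounded differences inequality [11], the probability that it exceeds its mean by more than $x$ is at most $\exp(-2nx^2/25)$. Take $x=3(n^{-1}\log n)^{1/2}$. ∎

**Algorithm for construction of a distribution-free estimator.**

*Conditions.* $F$ is any cdf on the line, $G$ has finitely many mass points, and $H_n$ is the empiric df of $n$ independent observations on $F*G$. Either $F$ is known, or $2n$ further independent observations on $F$ are available.

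*Step 1.* If $F$ is known, put $R=\tilde F=F$. Otherwise let $R$ and $\tilde F$ be the empiric df's of the first $n$ and the last $n$ observations on $F$. Form the norm (12) from $R$.

*Step 2.* Put $e_j=\inf_{G'\in\mathcal G_j}N(\tilde F*G'-H_n)$. Let $k_n$ be the least $j$ with $e_j\le2\tau_n$. If there is none, put $k_n=1$.

*Step 3.* Choose $G_n\in\mathcal G_{k_n}$ such that $N(\tilde F*G_n-H_n)\le e_{k_n}+n^{-1/2}$.

The criterion is a Borel function of the data and $G'$, so the choice can be made universally measurable ([2], Proposition 7.50). We make no claim about the cost of computing it.

**THEOREM 2.** *Under the conditions of the algorithm, for all $n$, $k$ and $F$, and all $G\in\mathcal G_k$,*

$$E\,W_F(G_n,G)\le C\,n^{-1/(4k-2)}. \tag{14}$$

*If $G$ has exactly $k$ mass points, each of mass at least $p>0$, and their mutual $\rho_F$-distances are at least $\Delta\in(0,1]$, then also*

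$$P[k_n\ne k]\le C(p\Delta)^{-1}n^{-1/(4k-2)}.$$

PROOF. Put $Y=N(H_n-F*G)+N(\tilde F-F)$, and let $\Omega$ be the event $Y\le2\tau_n$. Lemma 4, applied conditionally on $R$, gives

$$EY\le8n^{-1/2},\qquad P(\Omega^c)\le2n^{-1/2}.$$

Since $W_F\le1$, the contribution of $\Omega^c$ to (14) is of the required size. We have $e_k\le N(\tilde F*G-H_n)\le Y$, so $k_n\le k$ on $\Omega$. By the triangle inequality,

$$N(F*G_n-F*G)\le Y+e_{k_n}+n^{-1/2}. \tag{15}$$

If $k=1$, then on $\Omega$ we have $W_F(G_n,G)=\|F*G_n-F*G\|\le2Y+n^{-1/2}$, and (14) follows.

Let $k\ge2$. The last term of (13) has expectation at most $Cn^{-1/4}\le Cn^{-1/(4k-2)}$. We bound the first term on $\Omega$ in two cases.

If $k_n=k$, take $r=2k-1$. The right side of (15) is at most $2Y+n^{-1/2}$. Since $2/r\le1$, the first term of (13) is at most $Cn^{-1/(4k-2)}(1+n^{1/2}Y)$. Its expectation is of the required size.

If $k_n<k$, we may take $r=2k-2$. The right side of (15) is at most $4\tau_n+n^{-1/2}$, so the first term of (13) is at most $Cn^{-1/(2r)}(1+\log n)^{1/r}$. Since $1+\log n\le(2r+2)n^{1/(2r+2)}$, this is at most

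$$C(2r+2)^{1/r}n^{-1/(2r+2)}\le Cn^{-1/(4k-2)}.$$

This proves (14).

Finally, $P[k_n>k]\le2n^{-1/2}$. The open $\rho_F$-balls of radius $\Delta/2$ about the mass points of $G$ are disjoint. If $k_n<k$, one of them contains no mass point of $G_n$, and then $W_F(G_n,G)\ge p\Delta/2$. Markov's inequality and (14) complete the proof. ∎

The uniform distance between cdf's is unchanged by taking logarithms of the observations. Theorem 2 therefore applies also to the scale family generated by any distribution on $(0,\infty)$.

**3. Distribution families which determine the scope of the algorithm.** We first show that a single family makes (14) sharp for all $n$ and $k$. As in [7] and [17], the proof compares two mixing distributions which share $2k-2$ moments.

We use Le Cam's two-point bound in the following form. If the laws of the data under $G$ and $G'$ differ by at most $\frac12$ on every event, then every estimator has risk at least $\frac14W_F(G,G')$ at one of the two. To see this, integrate the triangle inequality against the minimum of the two laws.

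**THEOREM 3.** *Let $F$ have characteristic function $(1-|t|)_+^2$. For all $n$ and $k$, every estimator $G_n$, even one which uses $F$ and $k$, satisfies*

$$\sup_{G\in\mathcal G_k}E\,W_F(G_n,G)\ge c\,n^{-1/(4k-2)}.$$

PROOF. The density of $F$ is $f(x)=2(x-\sin x)/(\pi x^3)$, and $f(x)\ge c/(1+x^2)$.

Put $r=2k-1$ and let $0<h\le1$. Place mass $2^{1-r}\binom rj$ at $(j-r/2)h$, for $0\le j\le r$. The even indices define $G\in\mathcal G_k$ and the odd indices define $G'\in\mathcal G_k$. Their supports are a distance $h$ apart, so

$$W_F(G,G')\ge\rho_F(h)\ge ch.$$

For $\nu=G-G'$ we have $\hat\nu(t)=2(-i\sin(ht/2))^r$. On $[-1,1]$, therefore, $|\hat\nu|\le2(h/2)^r$ and $|\hat\nu'|\le2r(h/2)^r$. Both mixtures have density at least $cr^{-2}/(1+x^2)$. By Plancherel's theorem their $\chi^2$ divergence is at most

$$Cr^2\int(1+x^2)(f*\nu)^2dx\le Cr^2\int_{-1}^1\big(|\hat F\hat\nu|^2+|(\hat F\hat\nu)'|^2\big)dt\le Cr^4(h/2)^{2r}\le C_1h^{2r},$$

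with $C_1$ absolute.

Choose an absolute $c_1\in(0,1]$ with $C_1c_1^2\le\frac12$, and take $h=c_1n^{-1/(2r)}$. The $\chi^2$ divergence for $n$ observations is then at most $(1+\frac1{2n})^n-1<1$. So the two laws differ by at most $\frac12$ on every event, and the two-point bound applies. ∎

Theorems 2 and 3 together prove (3).

Translation families are identifiable in every dimension [18], and one might expect Theorem 2 to extend just as directly. It does so only with a change of loss.

For a cdf $F$ on $\mathbb R^d$, define $W_F$ by (1). Let $\sigma_u$ denote the image of a measure $\sigma$ under $x\mapsto u\cdot x$. Let $W_*$ be the transport cost obtained by replacing $\rho_F(\theta-\theta')$ in (1) with

$$\rho_*(\theta-\theta')=\inf_{|u|=1}\rho_{F_u}(|\theta-\theta'|).$$

If an open ball of diameter $s$ has $F$-probability at least $\frac12$, then $\rho_*(v)\ge\frac14\min(1,|v|/s)$. If $F$ is spherically symmetric, $\rho_*$ is exactly the largest difference between the probabilities which the two components assign to a half-space.

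**THEOREM 4.** (a) *For every $n$ there is a cdf $F$ on $\mathbb R^2$ such that every estimator, even one which uses $F$, has $E\,W_F(G_n,G)\ge\frac18$ for some $G$ with two mass points.*

(b) *Let $F$ be any cdf on $\mathbb R^d$, either known or observed through $2n$ further independent observations. There is an estimator, not depending on $k$, such that for every $G$ with at most $k$ mass points,*

$$E\,W_*(G_n,G)\le Ck^2d^{1/2}\,n^{-1/(4k-2)}.$$

PROOF. (a) Let $F$ be the equal mixture of the uniform distributions on the segments $[0,2n]\times\{0\}$ and $\{0\}\times[0,2n]$. Each marginal has an atom of mass $\frac12$, so distinct translates of $F$ are at uniform distance at least $\frac12$.

Let $G$ be uniform on $\{(0,0),(1,1)\}$ and $G'$ uniform on $\{(1,0),(0,1)\}$. Then $W_F(G,G')\ge\frac12$. Each mixture is an average of uniform distributions on four segments. The segments of $F*G'$ are obtained by sliding those of $F*G$ one unit along their own lines. Thus the mixtures differ by at most $1/(2n)$ on every event, and the laws of the samples differ by at most $\frac12$. Apply the two-point bound.

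(b) Let $du$ be the uniform probability on the unit sphere, and let $N_u$ be the norm (12) formed from $R_u$. Run the algorithm with $N(\sigma)=\int N_u(\sigma_u)\,du$. Lemma 4 holds for this $N$, with the same proof. Put

$$\bar W(G,G')=\int W_{F_u}(G_u,G'_u)\,du.$$

Since $2/r\le1$, Jensen's inequality gives (13) for $\bar W$, with last term $C\int\|F_u-R_u\|^{1/2}du$. For two unit masses, $\bar W(G,G')\le N(F*G-F*G')$. The proof of Theorem 2 now gives $E\bar W(G_n,G)\le Cn^{-1/(4k-2)}$.

On the event $\Omega$ of that proof there are at most $k^2$ differences $v$ between a mass point of $G_n$ and one of $G$. For each $v$, the directions with $|u\cdot v|<s|v|$ have measure at most $Cd^{1/2}s$. Take $s=ck^{-2}d^{-1/2}$ with $c$ small. Then on at least half of the sphere all these differences satisfy $|u\cdot v|\ge s|v|$. For such $u$, (2) gives $\rho_{F_u}(u\cdot v)\ge\frac s2\rho_*(v)$. Hence $W_*\le4\bar W/s$ on $\Omega$. Elsewhere $W_*\le1$, and $P(\Omega^c)\le2n^{-1/2}$. ∎

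**4. Application to empirical Bayes decision problems.** We return to the line. Let $(\theta_i,X_i)$ be independent pairs, where $\theta_i$ has distribution $G$ and $X_i$, given $\theta_i$, has cdf $F(x-\theta_i)$. Only the $X_i$ are observed. An action $a$ costs $L(a,\theta)$, and a rule $t$ has risk

$$\mathcal R(t;F,G)=\iint L(t(x),\theta)\,dF(x-\theta)\,dG(\theta).$$

Let $B(G)$ be the infimum of this risk. Following Robbins [14], rules $t_n$ constructed from past observations are called asymptotically optimal if $E\,L(t_n(X_{n+1}),\theta_{n+1})\to B(G)$.

The procedure discussed in [18] takes a rule which is Bayes against a consistent estimate of $G$. For arbitrary $F$ this can fail. Let $F$ be uniform on $\{0,1\}$, let $G$ be uniform on $\{0,2\}$, and let the estimate be $G$ shifted by $1/n$, with $n\ge2$. Then $X$ determines $\theta$. But the estimated mixture gives probability zero to every possible value of $X$, so a Bayes rule against it may act arbitrarily at those values.

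The loss $W_F$ controls the probabilities which the components assign to intervals, and this supplies a remedy. Assume that $0\le L\le1$ and that, for each $\theta$,

$$\omega(\theta,\theta')=\sup_a|L(a,\theta)-L(a,\theta')|\to0\quad\text{as }\theta'\to\theta. \tag{16}$$

By the Arzelà–Ascoli theorem, some countable set of actions has loss functions which are dense, for uniform convergence on compact sets, among all the $L(a,\cdot)$. Let $\mathcal T_n$ be the countable class of rules which take values in that set and are constant on each cell of some partition of the line into at most $s_n=1+\lfloor\log n\rfloor$ intervals with rational or infinite endpoints. With $\tilde F$ and $G_n$ as in the algorithm, let $t_n$ minimize $\mathcal R(t;\tilde F,G_n)$ over $\mathcal T_n$ to within $1/n$.

**THEOREM 5.** *Suppose that $0\le L\le1$ and (16) holds. Under the conditions of the algorithm, $\{t_n\}$ is asymptotically optimal for every cdf $F$ on the line and every $G$ with finitely many mass points.*

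PROOF. The probabilities assigned to an interval by $F(\cdot-\theta)$ and $\tilde F(\cdot-\theta')$ differ by at most $2\rho_F(\theta-\theta')+2\|F-\tilde F\|$.

Given $\beta>0$, choose $h>0$ so that $\omega(\theta,\theta')\le\beta$ whenever $\theta$ is a mass point of $G$ and $|\theta-\theta'|<h$. For these $\theta$ and all $\theta'$,

$$\omega(\theta,\theta')\le\beta+\rho_F(\theta-\theta')/\rho_F(h).$$

Averaging over an optimal coupling of $G$ and $G_n$, we obtain

$$\sup_{t\in\mathcal T_n}|\mathcal R(t;F,G)-\mathcal R(t;\tilde F,G_n)|\le\beta+\Big(2s_n+\frac1{\rho_F(h)}\Big)W_F(G_n,G)+2s_n\|F-\tilde F\|.$$

By Theorem 2 and the bound $E\|F-\tilde F\|\le2n^{-1/2}$, the expectation of the right side tends to $\beta$. Since $\beta$ is arbitrary,

$$E\,\mathcal R(t_n;F,G)-\inf_{t\in\mathcal T_n}\mathcal R(t;F,G)\to0.$$

It remains to show that this infimum tends to $B(G)$. The vectors of losses at the mass points of $G$ form a bounded set in a Euclidean space. So any rule can be approximated in risk by one using finitely many of the chosen actions. The sets on which that rule is constant can be approximated in $F*G$-measure by finite unions of intervals with rational or infinite endpoints. The resulting rule belongs to $\mathcal T_n$ for all large $n$.

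Finally, $(\theta_{n+1},X_{n+1})$ is independent of $t_n$, so the expected loss equals $E\,\mathcal R(t_n;F,G)$. ∎
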